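# The Sample Complexity of Locating the Nearest Point in $L_q$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $P_GT$ be the nearest point in $L_q$, $q\ge2$, to a bounded target $T$ in a bounded convex class $G$. We determine how many examples are needed, at constant confidence, to find $\hat g$ with $\mathbb E|\hat g-P_GT|^q\le\varepsilon$. For classes with uniform entropy exponent $p<2$, the worst case is of order $\varepsilon^{-(1+p/2)}$. For unit balls of reproducing kernel Hilbert spaces with uniformly bounded eigenfunctions and eigenvalues $O(j^{-2/p})$, the worst case is of order $\varepsilon^{-(1+p/\min\{q,4\})}$. The latter order is exact for a Sobolev ball, on which empirical minimization still requires order $\varepsilon^{-(1+p/2)}$ examples. No logarithmic factors are lost, and the lower bounds hold for noiseless targets and a known measure.**

***Index Terms*—Empirical minimization, kernel machines, minimax lower bounds, nearest point map, uniform convexity.**

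## I. Introduction

This paper concerns the number of examples needed to locate the best approximation to an unknown function in a convex class.

Let $q\ge2$ and let $G$ be a convex class of functions from $\Omega$ into $[-1,1]$, closed in $L_q(\mu)$ for every probability measure $\mu$. A target $T:\Omega\to[-1,1]$ has a unique nearest point $P_GT$ in $G$ with respect to the $L_q(\mu)$ norm. A rule receives $(X_i,T(X_i))_{i=1}^n$, where the $X_i$ are independent with law $\mu$, and returns a function $\hat g$. Denote by $\mathcal N^q_G(\varepsilon)$ the least $n$ for which some rule satisfies, for every $\mu$ and $T$,
$$\Pr\{\mathbb E_\mu|\hat g-P_GT|^q>\varepsilon\}\le 1/4 .$$

In [11], Mendelson used the uniform convexity of $L_q$ to show that every $g\in G$ satisfies
$$\mathbb E_\mu|g-P_GT|^q\le 2^q\big(\mathbb E_\mu|g-T|^q-\mathbb E_\mu|P_GT-T|^q\big).\tag{1.1}$$
He then bounded the excess risk of the empirical minimizer, assuming that for some $p<2$ and all empirical measures $\mu_n$ the covering numbers satisfy
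$$\log N(\varepsilon,G,L_2(\mu_n))\le\gamma\varepsilon^{-p}.\tag{1.2}$$
His results give $\mathcal N^q_G(\varepsilon)=O(\varepsilon^{-(2-2/q)(1+p/2)})$. His main application was to kernel machines, and he left open the optimality of his rates.

The factor $2-2/q$ is now known to be unnecessary, because the $q$-loss is exp-concave on bounded intervals [1], [15]. The resulting exponent $1+p/2$ is optimal for the excess squared risk [12]. As far as we know, it is also the best available bound for the left-hand side of (1.1), even for kernel machines. We ask whether this bound can be improved. For general convex classes it cannot. For kernel machines it can, for every $q>2$, and we find the exact exponent.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi(x)=K(x,\cdot)$ and $\Sigma_\nu=\int\phi\otimes\phi\,d\nu$. We assume the following distribution-free form of the usual effective dimension condition [5]: for every probability measure $\nu$ and every $t>0$,
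$$\operatorname{tr}\,\Sigma_\nu(\Sigma_\nu+t)^{-1}\le\gamma t^{-p/2}.\tag{1.3}$$

Every such kernel satisfies (1.3) with $p=2$ and $\gamma=1$. The hypothesis of [11, Sec. VI] implies (1.3) with $p<2$. Indeed, suppose that $K(x,y)=\sum_j\lambda_j\varphi_j(x)\varphi_j(y)$, with uniformly bounded $\varphi_j$ and $\lambda_j=O(j^{-2/p})$. Splitting the series after $k$ terms bounds the trace by $k+Ck^{1-2/p}/t$. For $t\le1$ take $k=\lceil t^{-p/2}\rceil$, and for $t>1$ use the bound $1/t$.

Throughout, $m=\min\{q,4\}$.

*Theorem 1.1:* Let $q\ge2$ and $0<p\le2$. If $K$ satisfies (1.3) and $G$ is the unit ball of $\mathcal H$, then for every $0<\varepsilon<1$
$$\mathcal N^q_G(\varepsilon)\le C_{p,q,\gamma}\,\varepsilon^{-(1+p/m)}.$$
The bound is attained by a rule which takes its values in $G$.

For $0<p<2$, let $G_p$ be the unit ball associated with the periodic Sobolev kernel
$$K(x,y)=c_p\sum_{j\in\mathbb Z}(1+j^2)^{-1/p}e^{2\pi ij(x-y)}$$
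on $[0,1)$, normalized by $K(x,x)=1$. This kernel satisfies (1.3). The class $G_p$ is compact in the supremum norm, and it satisfies (1.2) even in that norm [4].

*Theorem 1.2:* Let $q\ge2$ and $0<p<2$, and let $\mu$ be Lebesgue measure on $[0,1)$. There are a constant $c>0$ and a compact convex class $G'\subset G_p$, depending only on $p$ and $q$, with the following property. For every sufficiently large $n$ and in each case below, there is a target $T:[0,1)\to[-1,1]$ for which
$$\Pr\{\|\hat g-P_GT\|_{L_2(\mu)}^q>c\,\varepsilon_n\}>1/3 .$$

1) $G=G_p$, the rule is arbitrary, and $\varepsilon_n=n^{-m/(m+p)}$.
2) $G=G_p$, the rule returns a minimizer of the empirical $q$-loss in $G$, and $\varepsilon_n=n^{-2/(2+p)}$.
3) $G=G'$, the rule is arbitrary, and $\varepsilon_n=n^{-2/(2+p)}$.

The $L_q$ norm dominates the $L_2$ norm. Together with Proposition 2.1 below, the two theorems therefore give, as $\varepsilon\to0$,
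$$\mathcal N^q_{G_p}(\varepsilon)\asymp\begin{cases}\varepsilon^{-(1+p/q)},&2\le q\le4,\\ \varepsilon^{-(1+p/4)},&q\ge4,\end{cases}\qquad \mathcal N^q_{G'}(\varepsilon)\asymp\varepsilon^{-(1+p/2)}.$$
Thus, when $q>2$, empirical minimization is polynomially suboptimal on a Sobolev ball, and a convex subset of that ball is polynomially harder than the ball itself. For $G_1$ and $q=4$, the exponent obtained from [11] is $9/4$, that of empirical minimization is $3/2$, and the optimal one is $5/4$.

The mechanism is as follows. Where the target can be fitted exactly, moving the fit by $\eta$ costs only $\eta^q$. The norm constraint couples such a region to regions with large residuals. Empirical minimization spends its norm on fitting the sample in the latter, and this moves the fit in the former. In a Hilbert ball the coupling is carried by a single Lagrange multiplier, which is determined by a squared norm. A squared norm can be estimated more accurately than the function itself, and the accuracy with which this can be done produces the threshold $q=4$.

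Several ingredients have earlier sources. Removing the bias of a squared norm with cross products is classical in the estimation of quadratic functionals [3], and the matching testing argument is Ingster's [7]. The weights in Section III are a regularized version of Lewis's change of density [9]. The construction of $G'$ uses Wyner's soft covering idea [16]. Penalized minimizers for self-concordant losses were analyzed through the Hessian in [10], but that assumption fails for the $q$-loss near zero when $q>2$. Least squares as an estimator of a projection is studied in [6], [8]. For slower rates of estimating log-concave projections under misspecification, see [2].

Section II records the bound for empirical minimization. Theorem 1.1 is proved in Sections III and IV, and Theorem 1.2 in Section V.

We end this section with notation and two tools. The upper bounds are proved for an arbitrary pair $(X,Y)$ with $|Y|\le1$, which includes $Y=T(X)$. Expectations under its law and under the empirical measure are denoted by $P$ and $P_n$, while $\mathbb E$ is the expectation over the sample. Set
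$$\ell(t)=|t|^q/q,\qquad R(g)=P\ell(g-Y),\qquad D(a,h)=\ell(a+h)-\ell(a)-\ell'(a)h,$$
and let $g^*$ minimize $R$ in $G$. An unmarked norm is that of $\mathcal H$, and $0^0=1$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $p,q,\gamma$. We make the customary measurability assumptions.

*Lemma 1.3:* For all real $a$ and $h$, $D(a,h)\asymp(|a|+|h|)^{q-2}h^2$. For every $g\in G$,
$$R(g)-R(g^*)\ge PD(g^*-Y,g-g^*)\gtrsim P|g-g^*|^q .$$

The proof is in the Appendix. The second tool is due to Srebro, Sridharan, and Tewari.

*Lemma 1.4 [13]:* Let $a\ge2$, let $W$ be a random vector in the unit ball of $\mathcal H$, and let $Z$ be a random variable with $|Z|\le1$. For $n\ge2$, with probability at least $1-1/n$, every $v$ with $\|v\|\le1$ satisfies
$$P|\langle v,W\rangle-Z|^a\le2P_n|\langle v,W\rangle-Z|^a+C_a\frac{\log^3n}{n}.$$

This is [13, Th. 1] for a class whose Rademacher complexity is at most $n^{-1/2}$. To apply that theorem, modify $|t|^a$ outside $[-2,2]$ so that it is nonnegative and bounded and has a Lipschitz derivative.

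## II. Empirical Minimization

The next bound is in essence known (see [15]). We include a short proof.

*Proposition 2.1:* Let $q\ge2$ and let $G$ satisfy (1.2) with $0<p<2$. If $0<\varepsilon<1$ and $n\ge C\varepsilon^{-(1+p/2)}$, then with probability at least $3/4$ every empirical minimizer $\hat g$ satisfies $P|\hat g-g^*|^q\le\varepsilon$.

*Proof:* Put $f_g=\ell(g-Y)-\ell(g^*-Y)$, $\xi=g^*-Y$, and $h=g-g^*$. By the mean value theorem and boundedness,
$$f_g^2\le(|\xi|+|h|)^{2q-2}h^2\lesssim D(\xi,h).$$
Hence $Pf_g^2\lesssim Pf_g$ by Lemma 1.3.

Let $F=\{f_g: Pf_g=\varepsilon\}$. If $Pf_{\hat g}>\varepsilon$, then by convexity the interval $[g^*,\hat g]$ contains some $g$ with $f_g\in F$ and $P_nf_g\le0$. In that case $\sup_F|Pf-P_nf|\ge\varepsilon$.

The class $F$ is uniformly bounded, satisfies (1.2) with a larger constant, and has $\sup_FPf^2\lesssim\varepsilon$. Symmetrization and [11, Lemma 2.5], applied to positive and negative parts, give
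$$\mathbb E\sup_F|Pf-P_nf|\lesssim n^{-2/(2+p)}+\varepsilon^{1/2-p/4}n^{-1/2}.$$
For large $C$ this expectation is at most $\varepsilon/4$. Apply Markov's inequality and Lemma 1.3, and rescale $\varepsilon$. □

## III. Penalized Kernel Machines

In this section and the next, $G$ is the unit ball of $\mathcal H$ and (1.3) holds. For a bounded function $u\ge0$ of $(X,Y)$, write $\Sigma_u=P[u\,\phi\otimes\phi]$. Normalizing $u\,dP$ in (1.3) gives
$$\operatorname{tr}\,\Sigma_u(\Sigma_u+t)^{-1}\le\gamma(Pu/t)^{p/2}.\tag{3.1}$$

For $\lambda\ge0$, define
$$L_\lambda(g)=R(g)+\frac\lambda2(\|g\|^2-1),\qquad\Phi(\lambda)=\inf_{g\in\mathcal H}L_\lambda(g).$$
For $\lambda>0$, let $g_\lambda$ minimize $L_\lambda$ on $\mathcal H$, and let $\hat g_\lambda$ minimize the same functional with $P_n$ in place of $P$. The following duality facts are proved in the Appendix.

*Lemma 3.1:* There is $\lambda^*\in[0,2^{q-1}]$ with the following properties.

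1) $\Phi(\lambda^*)-\Phi(\lambda)\gtrsim P|g_\lambda-g^*|^q$ for every $\lambda>0$.
2) $\Phi(\lambda+t)\ge\Phi(\lambda)-t/2$ for all $\lambda,t\ge0$.
3) $\|g_\lambda\|\le\max\{1,\lambda^*/\lambda\}$ for every $\lambda>0$.

From now on $\varepsilon$ is smaller than a suitable constant. In the rest of this section we fix $\lambda$ and $n$ such that
$$\max\{\varepsilon,\lambda^*/4\}\le\lambda\le2^q,\qquad n\ge\varepsilon^{-(1+p/m)}(\varepsilon/\lambda)^{p/8}.\tag{3.2}$$
Put $\alpha=p/2-p/m\in[0,1/2]$. Since $m\le4$, (3.2) implies that $n\gtrsim\varepsilon^{-(1+p/8)}$ and that
$$\frac{\log^3n}{n}\le\varepsilon,\qquad\frac{\lambda^{-p/2}}{n}\le\varepsilon^{1-\alpha},\qquad\frac{\lambda^{-p/2}}{n^2}\le\varepsilon^2.\tag{3.3}$$
In particular, $n\lambda\ge1$. The residual $\xi=g_\lambda(X)-Y$ satisfies $|\xi|\le5$.

### A. Choosing the Weights

We wish to linearize $\hat g_\lambda$ around $g_\lambda$. The Hessian degenerates where $\xi$ is small, so we add to it the curvature of the loss at the scale $s(x)$ on which $\hat g_\lambda(x)$ fluctuates. That scale depends in turn on the modified Hessian.

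*Lemma 3.2:* There is a function $s:\Omega\to[0,1]$ such that, with $w=\ell''(\xi)+s^{q-2}$ and $S=\Sigma_w+\lambda$,
$$s(x)^2=\frac1n\langle\phi(x),S^{-1}\phi(x)\rangle.\tag{3.4}$$
Moreover, put $b=|\xi|+s$ and $\Psi=s^mb^{q-m}$. Then
$$\max\{s^q,\;s^4b^{q-4}\}\le\Psi,\qquad P\Psi\lesssim\varepsilon,\qquad d:=\operatorname{tr}\Sigma_wS^{-1}\lesssim n^2\varepsilon^2 ,$$
where $s^4b^{q-4}$ is read as $0$ if $b=0$.

*Proof:* If $q=2$, then $w$ does not depend on $s$, and (3.4) is a definition. Let $q>2$. On the closed convex set $\{u\in L_2(\mu):0\le u\le1\}$ consider the map
$$u\longmapsto\Big(\frac1n\big\langle\phi,(\Sigma_{\ell''(\xi)}+\Sigma_u+\lambda)^{-1}\phi\big\rangle\Big)^{(q-2)/2}.$$
It maps the set into itself because $n\lambda\ge1$. It depends continuously on $\Sigma_u$, and $u\mapsto\Sigma_u$ is a Hilbert–Schmidt map from $L_2(\mu)$ into the space of Hilbert–Schmidt operators. The map is therefore continuous and has a relatively compact range. Schauder's theorem gives a fixed point. This determines $S$, and we define $s$ everywhere by (3.4).

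The pointwise bound on $\Psi$ follows from $s\le b$. Next, $w\asymp b^{q-2}$ and $b\le6$. Hence $u=s^{m-2}b^{q-m}$ satisfies both $u\lesssim w$ and $u\lesssim\Psi^{1-2/m}$. The first inequality gives $S^{-1}\preceq C(\Sigma_u+\lambda)^{-1}$. By (3.4), (3.1), Jensen's inequality, and (3.3),
$$P\Psi=P[us^2]=\frac1n\operatorname{tr}\Sigma_uS^{-1}\lesssim\frac{\lambda^{-p/2}}{n}(Pu)^{p/2}\lesssim\varepsilon^{1-\alpha}(P\Psi)^\alpha .$$
Thus $P\Psi\lesssim\varepsilon$. Finally, $w$ is bounded, so $d\lesssim\lambda^{-p/2}\le n^2\varepsilon^2$. □

### B. Linearization

Write $\|v\|_S^2=\langle v,Sv\rangle=P[wv^2]+\lambda\|v\|^2$, and define $h$ and $r$ by
$$h=-S^{-1}(P_n-P)[\ell'(\xi)\phi],\qquad\hat g_\lambda=g_\lambda+h+r .$$
The vector $h$ is centered. Since $\ell'(\xi)^2\lesssim w$, its covariance $\Gamma$ satisfies
$$\Gamma\preceq\frac CnS^{-1}\Sigma_wS^{-1}\preceq\frac CnS^{-1}.\tag{3.5}$$

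Although $\|h\|_S^2$ may be much larger than $\varepsilon$, the linear term is small in $L_q$, and the remainder is small in both norms.

*Proposition 3.3:* Under (3.2), with probability at least $0.99$,
$$P|h|^q+P|r|^q+\|r\|_S^2\lesssim\varepsilon .$$

*Proof:* We divide the argument into four steps.

*Step 1: moments of $h$.* For fixed $x$, $h(x)$ is a sum of $n$ independent centered variables. By (3.5) their total variance is at most $Cs(x)^2$. Each of them is bounded by $Cs(x)$, because
$$n^{-1}|\langle\phi(x),S^{-1}\phi(y)\rangle|\le s(x)s(y)\le s(x).$$
Bernstein's inequality gives $\mathbb E|h(x)|^a\le C_as(x)^a$ for every $a\ge1$. Separating the $i$th summand gives in the same way
$$\mathbb E\big[|h(X_i)|^a\,\big|\,X_i,Y_i\big]\le C_as(X_i)^a.$$
Set $V=1+|h|/s$. Where $s=0$ we have $h=0$, and we set $V=1$. By Lemma 3.2,
$$\mathbb E\,P|h|^q+\mathbb E\,P_n[\Psi V^{q+4}]\lesssim P\Psi\lesssim\varepsilon.\tag{3.6}$$

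*Step 2: a pointwise inequality.* Let $e=\ell'(\xi+h)-\ell'(\xi)-wh$. We claim that for every real $t$,
$$D(\xi+h,t)+et\ge c(wt^2+|t|^q)-C\Psi V^{q+4}.\tag{3.7}$$
Put $z=s+|h|=sV$, so that $z^q\le\Psi V^q$.

If $|\xi|\le2z$, then $|e|\lesssim z^{q-1}$ and $wt^2\lesssim z^q+|t|^q$. Since $D(\xi+h,t)\gtrsim|t|^q$, Young's inequality gives (3.7).

If $|\xi|>2z$, then $|\xi+h|\asymp|\xi|\asymp b$, and so $D(\xi+h,t)\gtrsim wt^2+|t|^q$. Taylor's formula gives $|e|\lesssim b^{q-3}z^2+z^{q-1}$. By Young's inequality, for every $\delta>0$,
$$|et|\le\delta(wt^2+|t|^q)+C_\delta(b^{q-4}z^4+z^q).$$
The last bracket is at most $2\Psi V^{q+4}$ by Lemma 3.2. This proves (3.7).

*Step 3: the fluctuation of the Hessian.* Put $\psi=S^{-1/2}\phi$. Let $A_i$ and $B_i$ be the centered versions of $w\,\psi\otimes\psi$ and of $\ell'(\xi)\psi$ at the $i$th observation. Then, for every $v\in\mathcal H$,
$$|(P_n-P)[whv]|\le\Delta\|v\|_S,\qquad\text{where }\ \Delta=n^{-2}\Big\|\sum_{i,j}A_iB_j\Big\| .$$
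We have $\|\psi\|^2\le1/\lambda$ and $P[w\,\psi\otimes\psi]\preceq I$. Consequently,
$$\|A_1\|\lesssim1/\lambda,\qquad\mathbb EA_1^2\preceq(C/\lambda)I,\qquad\mathbb E\|B_1\|^2\lesssim d.$$
Off-diagonal terms with different unordered pairs of indices are orthogonal, so
$$\mathbb E\Big\|\sum_{i\ne j}A_iB_j\Big\|^2\le2n^2\,\mathbb E\|A_1B_2\|^2\lesssim n^2d/\lambda .$$
For the diagonal, the Cauchy–Schwarz inequality gives
$$\|\mathbb EA_1B_1\|=\sup_{\|v\|=1}\mathbb E\langle A_1v,B_1\rangle\lesssim\sqrt{d/\lambda}.$$
Since $n\lambda\ge1$,
$$\mathbb E\Big\|\sum_iA_iB_i\Big\|^2\le n^2\|\mathbb EA_1B_1\|^2+n\,\mathbb E\|A_1B_1\|^2\lesssim n^2d/\lambda .$$
It follows that
$$\mathbb E\Delta^2\lesssim\frac{d}{n^2\lambda}\lesssim\frac{\varepsilon^2}{\lambda}\le\varepsilon.\tag{3.8}$$

*Step 4: the remainder.* The optimality of $g_\lambda$ and the definition of $h$ give
$$\lambda g_\lambda=-P[\ell'(\xi)\phi],\qquad\lambda h=-(P_n-P)[\ell'(\xi)\phi]-P[wh\phi].$$
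Thus the gradient of the empirical penalized functional at $g_\lambda+h$ equals $P_n[e\phi]+(P_n-P)[wh\phi]$. Comparing the values of this functional at $g_\lambda+h$ and at its minimizer, we get
$$P_n[D(\xi+h,r)+er]+\frac\lambda2\|r\|^2\le\Delta\|r\|_S .$$
Let $Q=P_n[wr^2+|r|^q]+\lambda\|r\|^2$. By (3.7),
$$Q\lesssim P_n[\Psi V^{q+4}]+\Delta\|r\|_S .$$

Apply Lemma 1.4 with $Z=0$, first to $a=2$ and $W=c\sqrt w\,\phi$, and then to $a=q$ and $W=\phi$. By homogeneity and (3.3), with probability at least $1-2/n$,
$$\|r\|_S^2\lesssim Q,\qquad P|r|^q\lesssim Q+\varepsilon\|r\|^q .$$
On this event $Q\lesssim P_n[\Psi V^{q+4}]+\Delta^2$. By (3.6), (3.8), and Markov's inequality, $Q+P|h|^q\lesssim\varepsilon$ on a subevent of probability at least $0.99$. On that subevent $\|r\|^2\le Q/\lambda\lesssim1$, and the claim follows. □

## IV. Estimating the Multiplier

It remains to choose $\lambda$. By Lemma 3.1, it suffices to maximize $\Phi$ to within $O(\varepsilon)$. The slope of $\Phi$ at $\lambda$ is $(\|g_\lambda\|^2-1)/2$. Substituting $\hat g_\lambda$ would introduce the large positive term $\|h\|^2$, so we use two independent copies instead.

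*Lemma 4.1:* Assume (3.2). Let $\hat g_\lambda$ and $\hat g'_\lambda$ be computed from independent samples of size $n$, and put $U=(\langle\hat g_\lambda,\hat g'_\lambda\rangle-1)/2$. There is a constant $C_0$ such that, with probability at least $0.9$,
$$\Phi(\lambda^*)-\Phi(\lambda)\le(\lambda^*-\lambda)U+C_0\varepsilon.\tag{4.1}$$

*Proof:* We construct an almost minimizer of $L_\lambda$ whose squared norm is close to $\langle\hat g_\lambda,\hat g'_\lambda\rangle$.

Write $g=g_\lambda$, $\hat g_\lambda=g+h+r$, and $\hat g'_\lambda=g+h'+r'$. Then
$$\langle\hat g_\lambda,\hat g'_\lambda\rangle=\|g\|^2+\langle g,h+h'+r+r'\rangle+\langle h+r,h'+r'\rangle.\tag{4.2}$$
With probability at least $0.98$, the conclusion of Proposition 3.3 holds for both samples. In that case $\|r\|^2,\|r'\|^2\lesssim\varepsilon/\lambda$. By (3.5) and Lemma 3.2,
$$\mathbb E\langle h,h'\rangle^2=\operatorname{tr}\Gamma^2\le\|\Gamma\|\operatorname{tr}\Gamma\lesssim\frac{d}{n^2\lambda^2}\lesssim\frac{\varepsilon^2}{\lambda^2}.$$
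By independence, whenever $\|r'\|^2\lesssim\varepsilon/\lambda$,
$$\mathbb E[\langle h,r'\rangle^2\mid r']\lesssim\frac{\|r'\|^2}{n\lambda}\lesssim\frac{\varepsilon^2}{\lambda^2},$$
and the same argument applies to $\langle h',r\rangle$. Outside a further event of probability $0.04$, the last term in (4.2) is therefore $O(\varepsilon/\lambda)$.

Next, we replace $h+h'$ by a small vector having the same inner product with $g$. Put
$$v=\frac{\langle g,h+h'\rangle}{\langle g,S^{-1}g\rangle}\,S^{-1}g,$$
with $v=0$ if $g=0$. Then $\langle g,v\rangle=\langle g,h+h'\rangle$, and $\mathbb E\|v\|_S^2\lesssim1/n$ by (3.5). Outside an event of probability $0.04$, we have $\|v\|_S^2\lesssim1/n\le\varepsilon$. By (3.4), this implies $|v(x)|\le\sqrt n\,s(x)\|v\|_S\lesssim s(x)$, and hence $P|v|^q\lesssim\varepsilon$.

Let $y=(v+r+r')/2$ and $f=g+y$. On the intersection of the good events, $\|y\|_S^2+P|y|^q\lesssim\varepsilon$. By Lemma 1.3 and (4.2),
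$$L_\lambda(f)-\Phi(\lambda)=PD(\xi,y)+\frac\lambda2\|y\|^2\lesssim\varepsilon,\qquad\big|\|f\|^2-\langle\hat g_\lambda,\hat g'_\lambda\rangle\big|\lesssim\frac\varepsilon\lambda .$$
Finally, $|\lambda^*-\lambda|\le3\lambda$ and
$$\Phi(\lambda^*)\le L_{\lambda^*}(f)=L_\lambda(f)+\frac{\lambda^*-\lambda}{2}(\|f\|^2-1).$$
This proves (4.1). □

*Proof of Theorem 1.1:* The rule uses three independent samples, each of size $\lceil C\varepsilon^{-(1+p/m)}\rceil$.

Let $\lambda_j=j\varepsilon$ and $J=\lceil2^{q-1}/\varepsilon\rceil$. For each $1\le j\le J$, divide the first sample into $2k_j$ blocks of equal size, where $k_j$ is odd and is a sufficiently large constant multiple of $\log(j+1)$, up to rounding. Since $\log(j+1)\lesssim j^{p/8}$, we may choose $C$ so that each block has at least $\varepsilon^{-(1+p/m)}j^{-p/8}$ points. Compute the statistic $U$ at $\lambda_j$ from each of the $k_j$ disjoint pairs of blocks, and let $U_j$ be the median. Define
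$$\hat\jmath=\max\{1\le j\le J:\ U_j\ge-C_0/j\},\qquad\hat\lambda=(\hat\jmath+1)\varepsilon,$$
with $\hat\jmath=0$ if the set is empty.

Inequality (4.1) is linear in $U$, so it holds for the median whenever it holds for a majority of the pairs. By Hoeffding's inequality, this fails with probability at most $1/(100j^2)$ when $\lambda_j\ge\lambda^*/4$. Hence, with probability at least $0.98$,
$$0\le\Phi(\lambda^*)-\Phi(\lambda_j)\le(\lambda^*-\lambda_j)U_j+C_0\varepsilon\tag{4.3}$$
for all $1\le j\le J$ with $\lambda_j\ge\lambda^*/4$. We work on this event.

If $\lambda^*\ge2\varepsilon$, take $j=\lfloor\lambda^*/(2\varepsilon)\rfloor$. Then $\lambda^*/4\le\lambda_j\le\lambda^*/2$, and (4.3) gives $U_j\ge-C_0/j$. Thus $\hat\jmath\ge j$. If $\lambda^*<2\varepsilon$, then $\lambda_j\ge\lambda^*/4$ for every $j\ge1$. In both cases $\hat\lambda\ge\lambda^*/4$, and (4.3) is valid for $\max\{\hat\jmath,1\}\le j\le J$.

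We claim that $\Phi(\lambda^*)-\Phi(\hat\lambda)\lesssim\varepsilon$. There are three cases.

1) If $\hat\lambda\le\lambda^*$, then $\hat\jmath+1\le J$ and $U_{\hat\jmath+1}<0$. Apply (4.3) at $\hat\jmath+1$.
2) If $\lambda_{\hat\jmath}\le\lambda^*<\hat\lambda$, apply part 2) of Lemma 3.1.
3) If $\lambda^*<\lambda_{\hat\jmath}$, then $(\lambda^*-\lambda_{\hat\jmath})U_{\hat\jmath}\le C_0\varepsilon$. Apply (4.3) at $\hat\jmath$, and then part 2) of Lemma 3.1.

By part 1) of Lemma 3.1, $P|g_{\hat\lambda}-g^*|^q\lesssim\varepsilon$.

Compute $\hat g_{\hat\lambda}$ from the second sample, and let $\bar g$ be its truncation to $[-1,1]$. Conditionally on the first sample, Proposition 3.3 applies. Since $|g^*|\le1$, it gives $P|\bar g-g^*|^q\lesssim\varepsilon$ with probability at least $0.99$.

Finally, let $\hat g$ minimize $P_n|g-\bar g|^q$ over $G$ on the third sample. By Lemma 1.4 with $Z=\bar g(X)$ and by Markov's inequality, with conditional probability at least $0.99$,
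$$P|\hat g-\bar g|^q\le2P_n|g^*-\bar g|^q+C\varepsilon\lesssim\varepsilon .$$
Thus $P|\hat g-g^*|^q\lesssim\varepsilon$ with probability greater than $3/4$. Rescaling $\varepsilon$ completes the proof. □

## V. Lower Bounds

In this section $0<p<2$, $\beta=1/p$, and $\|\cdot\|_2$ is the norm of $L_2[0,1)$. A *model* is a law of $(X,Y)$ in which $X$ is uniform on $[0,1)$ and $|Y|\le1$.

### A. Preliminary Constructions

We first show that it suffices to prove Theorem 1.2 for models.

*Lemma 5.1:* Let $G$ be convex and compact in the supremum norm, and fix $n$ and a rule. If $\Pr\{\|\hat g-g^*\|_2\ge\eta\}>1/3$ in some model, where $\eta>0$, then $\Pr\{\|\hat g-P_GT\|_2>\eta/2\}>1/3$ for some target $T$.

*Proof:* Represent $Y$ as $F(X,\omega)$, where $\omega$ is uniform and independent of $X$. Divide $[0,1)$ into $N$ equal intervals. On the $i$th interval set $T_N(x)=F(x,\omega_i)$, with independent uniform $\omega_i$.

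When the sample points lie in distinct intervals, the labels $T_N(X_k)$ have the same conditional law as in the model. The laws of the two samples therefore differ by at most $n^2/N$ in total variation.

For fixed $g$, the variable $\int\ell(g-T_N)$ has mean $R(g)$ and variance $O(1/N)$. By compactness, it converges in probability to $R(g)$ uniformly on $G$. Lemma 1.3 then shows that $\|P_GT_N-g^*\|_2\to0$ in probability. For large $N$ the desired inequality holds on average over $T_N$, and hence for one realization. □

Let $I_0=[0,1/2)$ and $I_1=[1/2,1)$. Fix an integer $L\ge2\beta$. Let $\chi$ be the $L$th derivative of a nonzero smooth function compactly supported in $(0,1)$, normalized by $\|\chi\|_\infty=1$. For $\sigma\in\{-1,1\}^k$ put
$$\chi_i(x)=\chi(2kx-i+1),\qquad f_\sigma=\sum_{i=1}^k\sigma_i\chi_i .$$
These functions vanish on $I_1$ and are bounded by $1$. For $\sigma,\tau\in\{-1,1\}^k$ we have $\int f_\sigma f_\tau=c_1\langle\sigma,\tau\rangle/k$, where $c_1=\|\chi\|_2^2/2\le1$.

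*Lemma 5.2:* There is $0<c_0\le1$ such that, with $a_k=c_0k^{-\beta}$, the following hold.

1) If $\sigma\in\{-1,1\}^k$, then $\|a_kf_\sigma\|\le1/2$, and $|\int f_\sigma g|\lesssim a_k\|g\|$ for all $g\in\mathcal H$.
2) If $\sigma\in\{-1,1\}^j$ and $\tau\in\{-1,1\}^k$, then $|\int f_\sigma f_\tau|\lesssim\min\{j/k,k/j\}^{2\beta}$.
3) For every $0<\eta\le1$ there is $g_0\in G_p$ which vanishes on $I_0$, has $\|g_0\|_\infty\le\eta$, and satisfies
$$\|g-g_0\|_2\gtrsim\eta\,\|g-g_0\|^2\qquad\text{for all }g\in G_p.\tag{5.1}$$

*Proof:* Let $|f|_t$ be the periodic Sobolev norm of order $t$, defined by the Fourier weights $(1+j^2)^t$. The norm of $\mathcal H$ is a constant multiple of $|\cdot|_\beta$.

The $L$th derivative of $f_\sigma$ has $L_2$ norm $O(k^L)$. Also, $f_\sigma$ is the $L$th derivative of a periodic function with $L_2$ norm $O(k^{-L})$. By Hölder's inequality, $|f_\sigma|_t\lesssim k^t$ for $|t|\le L$. Parts 1) and 2) now follow from $|\int fg|\le|f|_t|g|_{-t}$.

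For part 3), let $f$ be the translate by $1/2$ of some $f_\sigma$ with $\sigma\in\{-1,1\}^k$, and put $g_0=f/\|f\|$. Since $c_1=\|f\|_2^2\le|f|_\beta|f|_{-\beta}$, we have $\|f\|\asymp k^\beta$. Thus $\|g_0\|_\infty\lesssim k^{-\beta}$ and $|g_0|_{2\beta}\lesssim k^\beta$. For $g\in G_p$,
$$\|g-g_0\|^2\le2\langle g_0-g,g_0\rangle\lesssim|g_0|_{2\beta}\|g-g_0\|_2\lesssim k^\beta\|g-g_0\|_2 .$$
Take $k=\lceil C\eta^{-p}\rceil$. □

Let $g_0\in G_p$ vanish on $I_0$, and let $0\le\theta\le1$. Denote by $\mathcal M(g_0,\theta f_\sigma)$ the model in which $Y=g_0(X)$ on $I_1$, while on $I_0$ the label $Y$ is a sign with conditional mean $\theta f_\sigma(X)$. In this model, for $|g|\le1$,
$$R(g)-R(g_0)=-\theta\int f_\sigma g+P[1_{I_0}D(-Y,g)]+\int_{I_1}\ell(g-g_0),\tag{5.2}$$
and $D(-Y,g)\asymp g^2$ on $I_0$.

Put $\eta_k=a_k^{2/q}$ and $\theta_k=C_1a_k$, and consider only $k$ large enough that $\theta_k\le1$. If the constant $C_1$ is large, then (5.2) with $\theta=\theta_k$ gives
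$$R(g)-R(g_0)\le-\tfrac12c_1\theta_ka_k\quad\text{whenever }g=a_kf_\sigma\text{ on }I_0\text{ and }|g-g_0|\le\eta_k\text{ on }I_1.\tag{5.3}$$

The likelihood ratio of $n$ observations with respect to $\mathcal M(g_0,0)$ is $\Lambda_\sigma=\prod_i(1+\theta_kY_if_\sigma(X_i))$. Under $\mathcal M(g_0,0)$,
$$\mathbb E\,\Lambda_\sigma\Lambda_\tau=\big(1+c_1\theta_k^2\langle\sigma,\tau\rangle/k\big)^n.\tag{5.4}$$

### B. The Sobolev Ball

*Proof of Theorem 1.2, part 1):* We prove the two lower bounds $n^{-4/(4+p)}$ and $n^{-q/(q+p)}$. Their maximum is $n^{-m/(m+p)}$.

For the first, take $g_0$ from Lemma 5.2 with $\eta=\eta_k$. In $\mathcal M(g_0,0)$ the function $g_0$ minimizes the conditional risk at every point, so $g^*=g_0$. In $\mathcal M(g_0,\theta_kf_\sigma)$, (5.3) applies to $a_kf_\sigma\in G_p$. Together with (5.2) and Lemma 5.2, it gives
$$\tfrac12c_1\theta_ka_k\le R(g_0)-R(g^*)\le\theta_k\int f_\sigma(g^*-g_0)\lesssim\theta_ka_k\|g^*-g_0\| .$$
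Thus $\|g^*-g_0\|\gtrsim1$. By (5.1), $\|g^*-g_0\|_2\gtrsim\eta_k$ for every $\sigma$.

Averaging (5.4) over independent uniform $\sigma$ and $\tau$, we see that the uniform mixture of these models has $\chi^2$-divergence at most $\exp(n^2\theta_k^4/(2k))-1$ from $\mathcal M(g_0,0)$. Take $k=\lceil Cn^{2p/(4+p)}\rceil$ with $C$ large. The total variation distance is then at most $1/4$. Hence every rule has error at least $c\eta_k$ with probability at least $3/8$ in one of the models. Since $\eta_k^q=a_k^2\asymp n^{-4/(4+p)}$, this is the first bound.

For the second, put $\rho=a_k^{q-2}$ and $v=a_kf_\sigma(X)$. Given $X$, let $Y=0$ with probability $1-\rho$ and $Y=\pm1$ with probabilities $\rho(1\pm t)/2$, where
$$t=\frac{(1+v)^{q-1}-(1-v)^{q-1}+2(1-\rho)\rho^{-1}\ell'(v)}{(1+v)^{q-1}+(1-v)^{q-1}} .$$
Since $|t|\lesssim a_k$, this defines a model for large $k$. The choice of $t$ makes the conditional mean of $\ell'(v-Y)$ vanish, so $g^*=a_kf_\sigma$. The Kullback–Leibler divergence of the sample from the one with $t=0$ is at most $Cn\rho a_k^2=Cna_k^q$.

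By the Varshamov–Gilbert lemma, there are at least $e^{ck}$ vectors $\sigma$ for which the functions $a_kf_\sigma$ are $ca_k$-separated in $L_2$. Take $k=\lceil Cn^{p/(q+p)}\rceil$ with $C$ large, so that $na_k^q$ is a small multiple of $k$. By Fano's inequality (see [14, Ch. 2] for both tools), every rule has error at least $ca_k/2$ with probability at least $1/2$ in one of the models. Here $a_k^q\asymp n^{-q/(q+p)}$. Lemma 5.1 completes the proof. □

*Remark 5.3:* Repeat the last construction with $\rho=1$ and $k=\lceil Cn^{p/(2+p)}\rceil$. The residuals are now bounded away from zero, so $R(g)-R(g^*)\gtrsim\|g-g^*\|_2^2$. Every rule with values in $G_p$ therefore has excess risk at least $cn^{-2/(2+p)}$, with probability at least $1/2$, in some model. The uniform convergence in Lemma 5.1 transfers this, with probability greater than $1/3$, to noiseless targets. Thus, for $q>2$, Theorem 1.1 cannot be obtained by inserting a better excess risk bound into (1.1).

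### C. The Empirical Minimizer

*Proof of Theorem 1.2, part 2):* Put $\varepsilon_n=n^{-2/(2+p)}$ and $k=\lceil n^{p/(2+p)}\rceil$, so that $k/n\asymp a_k^2\asymp\varepsilon_n$. We use the model $\mathcal M(g_0,0)$, where $g_0$ is given by Lemma 5.2 and $\eta$ is chosen below. Here $g^*=g_0$. Writing $R_n$ for the empirical risk, we have
$$R_n(g)-R_n(g_0)=P_n\big[1_{I_0}(-Yg+D(-Y,g))\big]+P_n[1_{I_1}\ell(g-g_0)].\tag{5.5}$$

Let $Z_i=P_n[Y\chi_i]$. Then $\mathbb EZ_i^2=c_1/(nk)$, and $\mathbb EZ_i^4\lesssim(nk)^{-2}$ because $k\le n$. By Hölder's inequality, $\mathbb E\sum_i|Z_i|\gtrsim\sqrt{k/n}$. Changing one observation changes this sum by at most $2/n$. By the bounded differences inequality, $\sum_i|Z_i|\gtrsim\sqrt{\varepsilon_n}$ with probability tending to $1$.

Take $\sigma_i=\operatorname{sign}Z_i$. For a small constant $c$, the function $g=c\sqrt{\varepsilon_n}f_\sigma$ belongs to $G_p$, and (5.5) is then at most $-2c_2\varepsilon_n+\eta^q$, where $c_2>0$ does not depend on $\eta$. Choose $\eta^q=c_2\varepsilon_n$. With probability tending to $1$, every empirical minimizer satisfies
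$$R_n(g_0)-R_n(\hat g)\ge c_2\varepsilon_n.\tag{5.6}$$

On the other hand, $\hat g-g_0=\hat g$ on $I_0$. Hence (5.5) gives a constant $c_3>0$ such that, for every $t>0$,
$$R_n(g_0)-R_n(\hat g)\le c_3t\|\hat g-g_0\|^2+\sup_{f\in\mathcal H}\big\{P_n[1_{I_0}(Yf-c_3f^2)]-c_3t\|f\|^2\big\}.$$
The supremum equals $(4c_3)^{-1}\langle\zeta,(\hat\Sigma+t)^{-1}\zeta\rangle$, where $\zeta=P_n[1_{I_0}Y\phi]$ and $\hat\Sigma=P_n[1_{I_0}\phi\otimes\phi]$. By (3.1) for the empirical measure, its expectation over the signs is
$$\frac{1}{4c_3n}\operatorname{tr}\hat\Sigma(\hat\Sigma+t)^{-1}\lesssim\frac{t^{-p/2}}{n}.$$
Take $t=C\varepsilon_n$ with $C$ large. With probability at least $0.9$, the supremum is at most $c_2\varepsilon_n/2$. Then (5.6) forces $\|\hat g-g_0\|\gtrsim1$, and (5.1) gives $\|\hat g-g^*\|_2^q\gtrsim\varepsilon_n$. Apply Lemma 5.1. □

### D. A Convex Subset

In the proof of part 1), the nearest point revealed whether a signal was present on $I_0$. We now make it reveal whether the signal belongs to a given code, which is a harder question.

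*Proof of Theorem 1.2, part 3):* Fix a nonzero smooth function $u$ supported in $I_1$, with $\|u\|\le1/2$. Let $0<\kappa<1$ be a small constant and $W$ a large integer, both chosen below. Let $k$ range over the sufficiently large powers of $W$. We use the models $\mathcal M(0,\theta_kf_\tau)$, $\tau\in\{-1,1\}^k$.

Put
$$M_k=\lceil e^{\kappa^2k/4}\rceil,\qquad n_k=\lfloor\kappa^2k/(8\theta_k^2)\rfloor .$$
Draw a list of $M_k$ independent uniform sign vectors. For samples of size $n_k$, compare the average of $\Lambda_\tau$ over the list with its average over the whole cube. By the Cauchy–Schwarz inequality and (5.4), the expected $L_1$ distance between these two averages is at most
$$\big((1+\theta_k^2)^{n_k}/M_k\big)^{1/2}\le e^{-\kappa^2k/16}.$$
Fix a list $\mathcal C_k$ which attains this bound. The two corresponding mixtures are then within $e^{-\kappa^2k/16}$ in total variation for every sample size $n\le n_k$.

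Let $G'$ be the closed convex hull, in the supremum norm, of
$$\{0\}\cup\bigcup_k\{\eta_ku+a_kf_\sigma:\ \sigma\in\mathcal C_k\}.$$
It is a compact convex subset of $G_p$. Every $g\in G'$ equals $t(g)u$ on $I_1$, where $t(g)\ge0$ depends linearly and continuously on $g$.

Fix $k$ and $\tau\in\{-1,1\}^k$, and put
$$\kappa_\tau=\max\Big\{\kappa,\ \max_{\sigma\in\mathcal C_k}\langle\sigma,\tau\rangle/k\Big\}\le1 .$$
If $W$ is large enough in terms of $\kappa$, then
$$\int f_\tau g\le\kappa_\tau\frac{a_k}{\eta_k}\,t(g)\qquad\text{for all }g\in G'.\tag{5.7}$$
It suffices to check this on the generators. At level $k$ it follows from the definition of $\kappa_\tau$. At a level $j\ne k$, part 2) of Lemma 5.2 and the identity $a_j/\eta_j=a_j^{1-2/q}$ give
$$\frac{a_j/\eta_j}{a_k/\eta_k}\Big|\int f_\tau f_\sigma\Big|\lesssim\min\{j/k,k/j\}^{\beta}\le W^{-\beta},$$
which proves (5.7).

Let $g^*$ minimize $R$ over $G'$ in the model indexed by $\tau$, and put $t^*=t(g^*)/\eta_k$. By (5.2) and (5.7), and since $\eta_k^q=a_k^2$,
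$$R(g^*)-R(0)\ge a_k^2\Big((t^*)^q\int\ell(u)-C_1\kappa_\tau t^*\Big).\tag{5.8}$$
The left-hand side is nonpositive, so $(t^*)^{q-1}\le C\kappa_\tau$, where $C$ does not depend on $\kappa$ or $W$. Fix $\kappa$ so small that
$$\kappa_\tau=\kappa\quad\Longrightarrow\quad t^*\le c_1/4,$$
and then fix $W$. By Hoeffding's inequality, a uniform $\tau$ has $\kappa_\tau=\kappa$ with probability at least $1-M_ke^{-\kappa^2k/2}$, which tends to $1$.

If instead $\tau\in\mathcal C_k$, then (5.3) applies to $\eta_ku+a_kf_\tau\in G'$. The left-hand side of (5.8) is at most $-c_1C_1a_k^2/2$, and therefore $t^*\ge c_1/2$.

Thus the two mixtures are at total variation distance $o(1)$, while their risk minimizers are $c\eta_k$-separated in $L_2$ outside a set of prior probability $o(1)$. For large $k$ and $n\le n_k$, every rule has error at least $c\eta_k/2$ with probability greater than $1/3$ in one of the models.

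Given a large $n$, take the least admissible $k$ with $n_k\ge n$. Then $n\asymp n_k\asymp k^{1+2/p}$ and $\eta_k^q\asymp n^{-2/(2+p)}$. Lemma 5.1 completes the proof. □

## VI. Concluding Remarks

Under the entropy condition (1.2) alone, bounding the excess risk and applying uniform convexity is an optimal way to locate the nearest point. For kernel machines and $q>2$ it is not, and Theorems 1.1 and 1.2 give the exact size of the possible gain in the worst case.

Our lower bounds concern particular classes. We have not shown that every kernel with eigenvalues of order $j^{-2/p}$ exhibits the threshold at $q=4$. The proof uses the fact that Sobolev functions can be chosen separately on two disjoint regions.

We have also worked at constant confidence, with a rule that knows $p$ and $\gamma$. The range $1<q<2$, and kernel classes with the separate offset term used in [11], are not treated here.

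## Appendix: Convexity

*Proof of Lemma 1.3:* Taylor's formula gives
$$D(a,h)=(q-1)h^2\int_0^1(1-t)|a+th|^{q-2}\,dt .$$
The integral is homogeneous of degree $q-2$ in $(a,h)$, and it is continuous and positive on the compact set $\{|a|+|h|=1\}$. This proves the first claim. The second follows because $G$ is convex, so that $P[\ell'(g^*-Y)(g-g^*)]\ge0$ for every $g\in G$. □

*Proof of Lemma 3.1:* The functional $R$ is convex and differentiable on $\mathcal H$, with $\nabla R(g)=P[\ell'(g-Y)\phi]$. Since $g^*$ minimizes it on the unit ball, there is $\lambda^*\ge0$ such that
$$\nabla R(g^*)=-\lambda^*g^*,\qquad\lambda^*(\|g^*\|-1)=0 .$$
Hence $\lambda^*=\|\nabla R(g^*)\|\le2^{q-1}$ and $\Phi(\lambda^*)=R(g^*)$.

For $\lambda>0$ we have $L_\lambda(g^*)\le R(g^*)$ and $\nabla L_\lambda(g_\lambda)=0$. Therefore,
$$\Phi(\lambda^*)-\Phi(\lambda)\ge L_\lambda(g^*)-L_\lambda(g_\lambda)\ge PD(g_\lambda-Y,g^*-g_\lambda),$$
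which gives part 1). Part 2) follows from $L_{\lambda+t}\ge L_\lambda-t/2$.

For part 3), the monotonicity of $\nabla R$ and the Cauchy–Schwarz inequality give
$$0\le\langle\lambda^*g^*-\lambda g_\lambda,\;g_\lambda-g^*\rangle\le(\lambda^*\|g^*\|-\lambda\|g_\lambda\|)(\|g_\lambda\|-\|g^*\|).$$
The last product would be negative if $\|g_\lambda\|>\max\{1,\lambda^*/\lambda\}$. □
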